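# Loopless Stochastic ADMM at the Cost of the Cheapest Quadratic Majorant

Claude

*Autonomous unpublished manuscript*

***Abstract*—The loopless variance reduced stochastic ADMM of Liu *et al.* discards its multiplier at random times and rebuilds it from a primal snapshot. Its reset presupposes smooth losses and a constraint matrix of full row rank, yet the graph-guided support vector machine (SVM) on which it is tested has neither. We ask what a snapshot can rebuild on such a problem. We show that it can supply the multipliers, the penalties, the sampling distribution, and the reset probability, and that it tunes them nearly as well as knowledge of the solution would. Up to one logarithmic factor, our method solves a nonsmooth problem at the accelerated cost of the cheapest termwise quadratic majorant whose optimal value is within ε of the true one. The key fact is that the lower envelope of all quadratic majorants, each charged for the square root of its curvature, is convex. For sums of norms, we prove a matching lower bound for span methods and every profile of margins. For SVMs with n generic samples in dimension d and regularization μ, the worst-case optimal complexity $\widetilde{\mathcal O}(n+\sqrt{n/(\mu\varepsilon)})$ improves to $\widetilde{\mathcal O}(n+\sqrt{n/\mu}+(d/n)^{3/2}\sqrt{n/(\mu\varepsilon)})$.**

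***Index Terms*—Alternating direction method of multipliers (ADMM), adaptive sampling, loopless algorithm, quadratic majorization, support vector machine.**

## I. Introduction

Many learning problems add a large number of simple nonsmooth functions of linear measurements to a strongly convex (SC) regularizer. This article studies them in the equality constrained form

$$\min_{x,y}\Big\{g(x)+\sum_{j=1}^N h_j(y_j),\ \text{ s.t. } K_jx=y_j,\ j=1,\dots,N\Big\}.\tag{1}$$

Our main example is the graph-guided SVM

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\max(0,1-b_ia_i^Tx)+\frac\mu2\|x\|^2+\tau\|Ax\|_1,\tag{2}$$

where $b_i=\pm1$, $A=[M;I]$, and $M$ encodes a graph on the features. Each sample and each row of $A$ gives one block of (1). Graph-guided logistic regression, quantile regression, and total variation denoising have the same form.

Variance reduced stochastic ADMMs such as SVRG-ADMM [2] combine cheap sampled iterations with occasional full passes at a snapshot. The loopless method LVR-SADMM [1], following [3], lets a biased coin decide when to take a snapshot.

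### A. Motivations

The coin of LVR-SADMM has a second job. Whenever it selects a snapshot $\widetilde x$, it overwrites the scaled multiplier with $-(1/\beta)(A^T)^\dagger\nabla f(\widetilde x)$, where $f$ is the loss and $\beta$ the penalty parameter. The analysis of this reset assumes that $f$ is smooth and that $A$ has full row rank. Both assumptions fail for (2), which is solved in [1, Sec. V-C]. The hinge loss has a kink, and the stationarity equation in $x$ does not determine the multiplier when $A=[M;I]$.

This raises a question. *On such a problem, what can be rebuilt from a primal snapshot alone, and how fast can a method be if it forgets its multipliers at every snapshot?*

A full pass reveals every margin $|1-b_ia_i^T\widetilde x|$, and a sample far from its kink ought to be as cheap as a very smooth loss. However, the margins that matter are those at the unknown solution. The margins of a snapshot may be much smaller, and error bounds relate the two only at high accuracy. We overcome this by minimizing a convex surrogate whose value includes the cost of the next stretch of iterations.

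### B. Our Main Contributions

1) *A Convex Envelope That Prices Curvature:* We construct a smoothing of any convex Lipschitz function such that the smoothed objective bounds both the error of a snapshot and the work needed to improve it.
2) *A Self-Tuning Loopless Algorithm:* Our loopless majorant-reset stochastic ADMM (LMR-SADMM) needs no smoothness and no rank condition. It matches the cheapest quadratic majorant chosen in hindsight, at all accuracies simultaneously (Theorem 1).
3) *Optimality for Every Margin Profile:* For sums of norms, no span method improves on the resulting bound by more than a logarithmic factor (Theorem 2).
4) *Faster SVM and Quantile Regression:* On generic data, the accuracy-dependent term of the worst-case optimal complexity shrinks by a factor of about $(n/d)^{3/2}$ (Theorem 3).

### C. Roadmap

Section II gives the assumptions and reviews earlier work. Section III presents the algorithm and its analysis. Section IV expresses the complexity through margins, and Section V concludes. The lemmas and theorems are proved in the Supplementary Material at the end.

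## II. Preliminaries

### A. Notations and Common Assumptions

Unmarked norms are Euclidean for vectors and spectral for matrices. The notation $\widetilde{\mathcal O}$ hides logarithms.

*Assumption 1:* The function $g$ is proper, closed, and $\mu$-SC on $\mathbb R^d$, with $\mu>0$.

*Assumption 2:* Each $h_j:\mathbb R^{d_j}\to\mathbb R$ is convex, $G_j$-Lipschitz, and not affine. Moreover, $\|K_j\|\le R_j$ with $R_j>0$.

Affine terms can be moved into $g$. Write $P(x)=g(x)+\sum_jh_j(K_jx)$, with minimizer $x^*$ and minimum $P^*$, and put $w_j=R_j/\sqrt\mu$.

An *access* to block $j$ is one product with $K_j$ and one with $K_j^T$. We measure work in accesses. The functions $g$ and $h_j$ are known, and subproblems involving only one of them are solved exactly. Section IV-A shows that the subproblems for hinge, logistic, and norm losses are one-dimensional.

A *majorant* of $h$ is a function $Q(y)=a+\langle u,y\rangle+\frac L2\|y\|^2$ with $Q\ge h$ everywhere. Its *curvature* is $L(Q)=L$.

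*Definition 1:* For $\varepsilon>0$, the *majorant cost* of (1) is

$$\mathcal C(\varepsilon)=\inf\Big\{\sum_jw_j\sqrt{L(Q_j)}\ :\ \min_x\Big[g(x)+\sum_jQ_j(K_jx)\Big]\le P^*+\varepsilon\Big\},\tag{3}$$

where each $Q_j$ ranges over the majorants of $h_j$.

### B. Related Work

If each $h_j$ is $L_j$-smooth, accelerated methods with square-root sampling need $\widetilde{\mathcal O}(N+\sum_jw_j\sqrt{L_j})$ accesses [4], [5]. Thus $N+\mathcal C(\varepsilon)$ is essentially what one would pay if the best majorants were given in advance.

For the SVM with $\tau=0$ and $\|a_i\|\le1$, the standard accelerated complexity is $\widetilde{\mathcal O}(n+\sqrt{n/(\mu\varepsilon)})$ [6], [7]. This is optimal for general Lipschitz finite sums [8].

Two works on easier instances are closest to ours. Shalev-Shwartz and Zhang [9, Sec. 5] observed that the optimal margins act as dual strong convexity constants, and derived a margin-dependent rate for unaccelerated, uniformly sampled dual coordinate ascent (SDCA). Vainsencher *et al.* [10] adapted the sampling of SVRG and SDCA to the smoothness of each loss near the optimum. Their methods are for smooth losses and are not accelerated.

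Other methods discard samples far from the kink [11], [12], or obtain linear rates through error-bound constants [13]. Those constants can be arbitrarily poor, so the rates are not comparable with ours. Recent accelerated block methods use curvatures that are prescribed functions of the objective gap [14], [15].

### C. Comparison With Related Work

Several of our ingredients are known. The coin-triggered reset comes from [1]. Between resets, our iteration is the stochastic primal-dual method of [5] in ADMM form, whose expected gap was analyzed in [16]. Quadratic majorants underlie reweighted least squares [17], [18], and their envelope at a *fixed* curvature is a Lasry–Lions regularization [19]. Geometric decrease of a smoothing parameter is standard [20].

To our knowledge, the envelope over priced curvatures and the guarantee in terms of (3) are new. This guarantee is accelerated and global. It involves no identification phase, neighborhood radius, or error-bound constant.

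## III. Loopless Majorant-Reset Stochastic ADMM

### A. Our LMR-SADMM Algorithm

For a price $\alpha>0$, define

$$h^{[\alpha]}(y)=\inf\big\{Q(y)+\alpha\sqrt{L(Q)}\ :\ Q\text{ is a majorant of }h\big\}.\tag{4}$$

An infimum of convex functions is usually not convex, but this one is.

*Lemma 1 (Priced Envelope):* Let $h$ be convex, $G$-Lipschitz, and not affine.

(a) The function $h^{[\alpha]}$ is nondecreasing in $\alpha$, and $h\le h^{[\alpha]}\le h+\frac32(G\alpha)^{2/3}$.

(b) At each $y$, the infimum is attained by some $Q$ with $L=L(Q)>0$. For any such $Q$ and all $r$,

$$h^{[\alpha]}(y)\ge h(y)+\alpha\sqrt L,\qquad h^{[\alpha]}(y+r)\le h^{[\alpha]}(y)+\langle\nabla Q(y),r\rangle+\tfrac L2\|r\|^2.\tag{5}$$

(c) The function $h^{[\alpha]}$ is convex.

For $\nu>0$, put $\phi_j=h_j^{[\nu w_j]}$ and $P_\nu(x)=g(x)+\sum_j\phi_j(K_jx)$. By Lemma 1, $P_\nu$ is $\mu$-SC. Denote its minimizer by $x_\nu$ and its minimum by $P_\nu^*$. Algorithm 1 works on $P_\nu$ with unscaled multipliers $u_j$, and lowers $\nu$ at each snapshot.

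**Algorithm 1** LMR-SADMM for Problem (1)

**Initialize:** $x=x^0:=\arg\min g$ and $\nu=\nu_0:=\big(\sum_j(G_jw_j)^{2/3}\big)^3$. Call Reset.

**Repeat:**

1. $z\leftarrow\operatorname{prox}_{\eta g}\big(v-\eta\sum_iK_i^Tu_i\big)$.
2. Draw a block $j$ with probability $q_j$.
3. $y_j\leftarrow\arg\min_y\big\{\phi_j(y)+\frac{\beta_j}2\|K_jz-y+u_j/\beta_j\|^2\big\}$.
4. $u_j\leftarrow u_j+\beta_j(K_jz-y_j)$ and $v\leftarrow z-\frac{\eta\beta_j}{q_j}K_j^T(K_jz-y_j)$.
5. $\theta\leftarrow\theta/(1+\theta)$, and then $x\leftarrow(1-\theta)x+\theta z$.
6. With probability $p$, set $\nu\leftarrow\frac34\nu$ and call Reset.

**Reset:** Set $\widetilde x=v=x$. For each $j$, let $Q_j$ attain the infimum defining $\phi_j(K_j\widetilde x)$. Set $L_j=L(Q_j)$, $W=\sum_jw_j\sqrt{L_j}$, and

$$u_j=\nabla Q_j(K_j\widetilde x),\quad \beta_j=\frac{\sqrt{L_j}}{w_j},\quad q_j=\frac{w_j\sqrt{L_j}}W,\quad \theta=\frac1{3W},\quad\eta=\frac1{3\mu W},\quad p=\frac1{1+48W}.$$

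We make three remarks on the algorithm.

1) Only $x$ and the scalar $\nu$ survive a reset, and no matrix is inverted.
2) If $\sum_iK_i^Tu_i$ is updated incrementally, an iteration costs one access and a reset costs $N$. Unlike LVR-SADMM, the method stores a few scalars per sample.
3) The snapshot determines $p$. Self-adaptive probabilities were listed as future work in [1].

### B. Convergence Analysis

*1) Convergence Criterion:* We measure a snapshot by $P_\nu(\widetilde x)-P^*$. The first inequality in (5) gives

$$P_\nu(\widetilde x)-P^*\ \ge\ \big[P(\widetilde x)-P^*\big]+\nu W.\tag{6}$$

One convex function therefore controls both the error and the expected time $1+48W$ until the next reset. Its minimum is in turn controlled by the majorant cost.

*Lemma 2:* For all $\varepsilon,\nu>0$:

(a) $P_\nu^*\le P^*+\varepsilon+\nu\,\mathcal C(\varepsilon)$;

(b) $\mathcal C(\varepsilon/4)\le2\,\mathcal C(\varepsilon)$;

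(c) $\mathcal C(\varepsilon)\le\sqrt{\nu_0/(2\varepsilon)}$ and $P_{\nu_0}(x^0)-P^*\le2\nu_0$.

*2) One-Iteration Analysis:* Fix a reset, let $\widetilde u_j$ be its multipliers, and number the subsequent iterations $k=1,2,\dots$. For every block $j$, let $\widehat y_j^k$ be the vector that step 3 would return if $j$ were drawn. Define

$$r_j^k=K_jz^k-\widehat y_j^k,\qquad e_j^k=u_j^k-\widetilde u_j,\qquad \bar e_j^k=q_j\beta_j\sum_{i=1}^kr_j^i.$$

The Lagrangian gap and the Lyapunov function are

$$\ell^k=g(z^k)+\sum_j\big[\phi_j(\widehat y_j^k)+\langle\widetilde u_j,r_j^k\rangle\big]-P_\nu^*,$$

$$\Phi^k=\frac{\|v^k-x_\nu\|^2}{2\eta}+\sum_j\frac1{q_j\beta_j}\Big(\frac12\|e_j^k\|^2+\frac14\|e_j^k-\bar e_j^k\|^2\Big).$$

*Lemma 3:* Steps 1–5 satisfy $\ell^k+\mathbb E_k[\Phi^k]\le\Phi^{k-1}$, where $\mathbb E_k$ averages over the $k$th draw.

*Lemma 4:* Let $\widetilde x$ be a snapshot with price $\nu$, and let $\widetilde x^+$ be the next snapshot. Conditionally on the history up to the reset at $\widetilde x$,

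$$\mathbb E\big[P_\nu(\widetilde x^+)-P_\nu^*\big]\le\tfrac12\big[P_\nu(\widetilde x)-P_\nu^*\big].$$

No distance to an optimal multiplier appears in Lemma 4, which is why no rank condition is needed. Our main result follows.

*Theorem 1:* Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, Algorithm 1 almost surely produces a snapshot with $P(\widetilde x)-P^*\le\varepsilon$. The expected number of accesses until the first such snapshot is

$$\mathcal O\Big(\big(N+\mathcal C(\varepsilon)\big)\log\big(2+\nu_0/\varepsilon\big)\Big),\tag{7}$$

with an absolute implied constant.

*Discussion 1:* The algorithm receives neither $\varepsilon$ nor $\mathcal C(\varepsilon)$. It can evaluate $P$ at each reset without further accesses and return the best snapshot when stopped, although it does not certify the accuracy reached. If $h_j$ is $L_j$-smooth, then $\mathcal C(\varepsilon)\le\sum_jw_j\sqrt{L_j}$, which recovers the rate of [4], [5]. The same bound now holds whenever each $h_j$ has a majorant of curvature $L_j$ that touches it at the single unknown point $K_jx^*$.

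### C. Extension to Nonstrongly Convex Settings

Suppose that $g$ is only convex, as in the graph-guided fused Lasso, and that $P$ has a minimizer $x^*$ with $\|x^*\|\le D$. Add $\varepsilon\|x\|^2/(2D^2)$ to $g$. An $\varepsilon/2$-minimizer of the new problem is an $\varepsilon$-minimizer of the old one.

Any majorants with $\sum_j(Q_j-h_j)(K_jx^*)\le\varepsilon/2$ are feasible in (3) for the new problem at level $\varepsilon$. By Lemma 2(b) and Theorem 1, the expected number of accesses is

$$\widetilde{\mathcal O}\Big(N+\frac D{\sqrt\varepsilon}\sum_jR_j\sqrt{L(Q_j)}\Big)$$

for every such choice of majorants.

## IV. Complexity in Terms of Margins

### A. Sums of Norms

Suppose that $h_j(y)=\omega_j\|y-c_j\|$ plus an affine function, with $\omega_j>0$. In (2), a sample has $\omega_j=1/(2n)$ and $c_j=1$, while a row of $A$ has $\omega_j=\tau$ and $c_j=0$.

Translations and affine terms pass through (4), so consider $h=\omega\|\cdot\|$ and its majorants

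$$Q_\sigma(y)=\frac\omega2\Big(\frac{\|y\|^2}\sigma+\sigma\Big),\qquad\sigma>0.$$

These suffice in (4). Indeed, let $Q$ be any majorant of curvature $\omega/\sigma$. The affine function $Q-Q_\sigma$ is nonnegative on the sphere of radius $\sigma$, and hence inside it. At a point $y$ outside the sphere, $Q_{\|y\|}$ is exact and has smaller curvature.

The reset at $y$ therefore solves the scalar equation $\sigma^2=\|y\|^2+\alpha\sqrt{\sigma/\omega}$ and sets $L=\omega/\sigma$ and $u=\omega y/\sigma$. Step 3, with center $\xi=K_jz+u_j/\beta_j$, returns $\beta_j\sigma\xi/(\beta_j\sigma+\omega)$, where $\sigma$ now minimizes the convex scalar function

$$\frac{\omega\beta_j\|\xi\|^2}{2(\beta_j\sigma+\omega)}+\frac{\omega\sigma}2+\alpha\sqrt{\omega/\sigma}.$$

For the logistic loss, the one-parameter majorants of [18] play the role of $Q_\sigma$.

Let $\rho_j\ge0$ be lower bounds on the *margins* $\|K_jx^*-c_j\|$, and define

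$$\mathcal M(\varepsilon)=\min\Big\{\sum_jw_j\sqrt{\omega_j/\sigma_j}\ :\ \sigma_j\ge\rho_j,\ \ \sum_j\omega_j(\sigma_j-\rho_j)\le\varepsilon\Big\}.\tag{8}$$

For $\|y\|=\rho\le\sigma$, we have $Q_\sigma(y)-\omega\rho=\omega(\sigma-\rho)^2/(2\sigma)\le\omega(\sigma-\rho)$. Since $\mathcal M$ is nonincreasing in each $\rho_j$, it follows that

$$\mathcal C(\varepsilon)\le\mathcal M(\varepsilon).\tag{9}$$

### B. A Matching Lower Bound

Take $g=\frac\mu2\|x\|^2$ and $h_j(y)=\|y-c_j\|$. A *span method* keeps its primal vectors in a subspace $X$, initially $\{0\}$, and its vectors for block $j$ in a subspace $Y_j$, initially spanned by $c_j$. An access to block $j$ updates $Y_j\leftarrow Y_j+K_jX$ and then $X\leftarrow X+K_j^TY_j$. Blocks may be chosen by any adaptive or random rule. By Section IV-A, Algorithm 1 is a span method.

*Theorem 2:* Fix any $\mu,\varepsilon,R_j>0$ and $\rho_j\ge0$. There is an instance with $\|K_j\|\le R_j$ and margins at least $\rho_j$ on which every span method needs at least $\mathcal M(\varepsilon)/18-N$ accesses to reach error $\varepsilon$. If $\varepsilon<\min_jR_j^2/(2\mu)$, there is also such an instance that needs $N$ accesses.

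For small $\varepsilon$, the complexity of each margin profile is thus $N+\mathcal M(\varepsilon)$, up to the logarithm in (7). The lower bound holds even for methods that are told the margins. It uses vector-valued blocks, and we do not claim it for scalar ones.

### C. Graph-Guided SVM and Quantile Regression

Generalize the $i$th loss term in (2) to $\frac1{2n}|K_ix-c_i|$ plus an affine function of $K_ix$ with a fixed slope, where $K_i$ is a row of norm at most $R$. This covers both hinge and quantile losses. Let $A$ be fixed, with $d_A$ rows of norm at most $\sqrt2$. Its blocks are omitted if $\tau=0$.

*Theorem 3:* The bound

$$\mathcal C(\varepsilon)\le2R\sqrt{\frac{n\chi}\mu}+\frac1{\sqrt{\mu\varepsilon}}\Big(\frac{R\,\bar d^{3/2}}n+2\tau d_A^{3/2}\Big)\tag{10}$$

holds in each of the following senses.

(a) Let the rows $K_i$ be arbitrary and fixed, and let the $c_i$ be independent with densities at most $\chi$. Then (10) holds for $\mathbb E[\mathcal C(\varepsilon)]$, with $\bar d=d$.

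(b) In (2), let the pairs $(a_i,b_i)$ be i.i.d., with $\Pr(|1-b_ia_i^Tx|\le t)\le\chi t$ for all $x$ and $t\ge0$. Then, with probability at least $1-\delta$, (10) holds for all $\varepsilon$, with $\bar d=\lceil8(d+1)\ln(2n+1)+4\ln(4/\delta)\rceil$.

*Remark 1:* Part (b) applies with $\chi=4$ if $a_i$ is uniform on any origin-symmetric convex body, whatever the conditional law of the label. Indeed, for $x\ne0$ the density of $|a_i^Tx|$ is nonincreasing, so it is at most $2$ on $[1/2,\infty)$.

Table I compares the resulting guarantees. Down to $\varepsilon\approx(d/n)^3$, the hinge loss costs no more than the accelerated bound for a smooth loss. Methods that solve linear systems are outside this comparison.

TABLE I. Accesses for the SVM under Theorem 3(b), with $\tau=0$, $R=1$, $\chi=\mathcal O(1)$, and $d\le n$. Logarithms are omitted.

| Method | Bound | At $\mu=1/n$, $\varepsilon=(d/n)^3$ |
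|---|---|---|
| SDCA, refined bound on the dual error [9] | $n+\frac1{\mu\sqrt\varepsilon}+\frac d{\mu n\varepsilon}$ | $n(n/d)^2$ |
| Accelerated methods [6], [7] | $n+\sqrt{\frac n{\mu\varepsilon}}$ | $n(n/d)^{3/2}$ |
| LMR-SADMM | $n+\sqrt{\frac n\mu}+(\frac dn)^{3/2}\sqrt{\frac n{\mu\varepsilon}}$ | $n$ |

## V. Conclusion and Further Work

A stochastic ADMM can rebuild its multipliers from a primal snapshot without smoothness or full row rank. When the reset uses priced quadratic majorants, it also tunes the method to the margins of the unknown solution, with near-optimal complexity for every margin profile.

Our results are theoretical, and the constants have not been optimized. It remains open to extend Theorem 2 to scalar blocks and beyond span methods, and to allow indicator functions among the $h_j$.

## Supplementary Material

### A. Proof of Lemma 1

(a) Monotonicity and the lower bound are immediate. For every $L>0$,

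$$h(y+r)\le h(y)+G\|r\|\le h(y)+\frac{G^2}{2L}+\frac L2\|r\|^2.\tag{11}$$

The choice $L=(G^2/\alpha)^{2/3}$ gives the upper bound.

(b) Write $Q(y+r)=a+\langle u,r\rangle+\frac L2\|r\|^2$. The triples $(a,u,L)$ with $L\ge0$ that define majorants form a closed set. Testing $r=0$ and unit vectors $r$ gives $a\ge h(y)$ and $\|u\|\le a-h(y)+G+L/2$. Hence $a+\alpha\sqrt L$ has compact sublevel sets on this set and attains its infimum.

A convex function bounded above by an affine function is affine, so $L>0$. Finally, $h^{[\alpha]}\le Q+\alpha\sqrt L$ everywhere, with equality at $y$. Together with $Q(y)\ge h(y)$, this proves (5).

(c) Let $y=\gamma_1y_1+\gamma_2y_2$ be a convex combination, and let $Q_i$ attain (4) at $y_i$. Put $\sigma_i=1/L(Q_i)$ and $\sigma=\gamma_1\sigma_1+\gamma_2\sigma_2$. For every $r$, we have $y+r=\sum_i\gamma_i(y_i+\sigma_ir/\sigma)$. Convexity of $h$ gives

$$h(y+r)\le\sum_i\gamma_iQ_i\Big(y_i+\frac{\sigma_i}\sigma r\Big)=\sum_i\gamma_iQ_i(y_i)+\Big\langle\sum_i\frac{\gamma_i\sigma_i}\sigma\nabla Q_i(y_i),r\Big\rangle+\frac{\|r\|^2}{2\sigma}.$$

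The right side defines a majorant of curvature $1/\sigma$. Since $\sigma\mapsto\sigma^{-1/2}$ is convex,

$$h^{[\alpha]}(y)\le\sum_i\gamma_iQ_i(y_i)+\frac\alpha{\sqrt\sigma}\le\sum_i\gamma_ih^{[\alpha]}(y_i).\qquad\blacksquare$$

### B. Proof of Lemma 2

Let $(Q_j)$ be feasible in (3), and let $x$ attain the inner minimum there.

(a) By (4), $P_\nu(x)\le P^*+\varepsilon+\nu\sum_jw_j\sqrt{L(Q_j)}$. Take the infimum over $(Q_j)$.

(b) By convexity, $Q_j'(y)=\frac34h_j(K_jx^*)+\frac14Q_j(4y-3K_jx^*)$ is a majorant of $h_j$. Its curvature is $4L(Q_j)$. At $x'=\frac34x^*+\frac14x$, we have $g(x')+\sum_jQ_j'(K_jx')\le P^*+\varepsilon/4$.

(c) Put $\varepsilon_j=\varepsilon(G_jw_j)^{2/3}\nu_0^{-1/3}$, so that $\sum_j\varepsilon_j=\varepsilon$. The majorants (11) at $K_jx^*$ with curvatures $G_j^2/(2\varepsilon_j)$ are feasible in (3), and their cost is $\sqrt{\nu_0/(2\varepsilon)}$.

Next, with $t=\|x^0-x^*\|$,

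$$P(x^0)-P^*\le t\sum_jG_jR_j-\frac\mu2t^2\le\frac12\Big(\sum_jG_jw_j\Big)^2\le\frac{\nu_0}2.$$

Lemma 1(a) gives $P_{\nu_0}\le P+\frac32\nu_0$, which completes the proof. ∎

### C. Proof of Lemma 3

Write $z=z^k$ and $r_j=r_j^k$. Both are determined before the $k$th draw. The optimality conditions of steps 1 and 3 give

$$g(z)-g(x_\nu)\le\frac{\|v^{k-1}-x_\nu\|^2-\|z-x_\nu\|^2}{2\eta}-\sum_j\langle u_j^{k-1},K_j(z-x_\nu)\rangle,$$

$$\phi_j(\widehat y_j^k)-\phi_j(K_jx_\nu)\le\langle u_j^{k-1}+\beta_jr_j,\ K_j(z-x_\nu)-r_j\rangle.$$

The second inequality uses Lemma 1(c). Set

$$I=\sum_j\beta_j\langle r_j,K_j(z-x_\nu)\rangle,\qquad J=\sum_j\langle e_j^{k-1},r_j\rangle,\qquad V=\sum_j\beta_j\|r_j\|^2.$$

Adding the inequalities yields

$$\ell^k\le\frac{\|v^{k-1}-x_\nu\|^2-\|z-x_\nu\|^2}{2\eta}+I-J-V.\tag{12}$$

Since $\eta\beta_jR_j^2=q_j/3$, step 4 gives

$$\mathbb E_k\frac{\|v^k-x_\nu\|^2}{2\eta}\le\frac{\|z-x_\nu\|^2}{2\eta}-I+\frac V6,\qquad \mathbb E_k\sum_j\frac{\|e_j^k\|^2-\|e_j^{k-1}\|^2}{2q_j\beta_j}=J+\frac V2.$$

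The increment of $e_j-\bar e_j$ is $(\mathbf 1\{j\text{ is drawn}\}-q_j)\beta_jr_j$. It has mean zero and second moment at most $q_j\beta_j^2\|r_j\|^2$. The remaining part of $\Phi$ therefore grows by at most $V/4$ in expectation. Adding these three estimates to (12) gives $\ell^k+\mathbb E_k\Phi^k\le\Phi^{k-1}-V/12$. ∎

### D. Proof of Lemma 4

Put $m=3W$, and first run steps 1–5 a fixed number $T\ge1$ of times. Let $\bar z$, $\bar y_j$, and $\bar r_j$ be the averages of $z^k$, $\widehat y_j^k$, and $r_j^k$ over these iterations. The $k$th momentum weight is $1/(m+k)$, so $x^T=(m\widetilde x+T\bar z)/(m+T)$. Consequently,

$$K_jx^T=\frac T{m+T}\,\bar y_j+\frac m{m+T}\Big(K_j\widetilde x+\frac Tm\bar r_j\Big).$$

This identity moves the constraint residual to the snapshot, where (5) applies. By convexity and (5),

$$(m+T)\phi_j(K_jx^T)\le T\phi_j(\bar y_j)+m\phi_j(K_j\widetilde x)+T\langle\widetilde u_j,\bar r_j\rangle+\frac{T^2L_j}{2m}\|\bar r_j\|^2.\tag{13}$$

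For all vectors $e,\bar e$, we have $\frac12\|e\|^2+\frac14\|e-\bar e\|^2\ge\frac16\|\bar e\|^2$. Since $q_j\beta_j=3L_j/m$, this gives

$$\Phi^T\ge\sum_j\frac{T^2L_j}{2m}\|\bar r_j\|^2.$$

Sum (13) over $j$, and apply Jensen's inequality to $g$ and the $\phi_j$:

$$(m+T)\big[P_\nu(x^T)-P_\nu^*\big]\le m\big[P_\nu(\widetilde x)-P_\nu^*\big]+\sum_{k=1}^T\ell^k+\Phi^T.$$

By Lemma 3, the last two terms have total expectation at most $\Phi^0$. By strong convexity, $\Phi^0=\frac{\mu m}2\|\widetilde x-x_\nu\|^2\le m[P_\nu(\widetilde x)-P_\nu^*]$. Hence

$$\mathbb E\big[P_\nu(x^T)-P_\nu^*\big]\le\frac{2m}{m+T}\big[P_\nu(\widetilde x)-P_\nu^*\big].$$

In the algorithm, $T$ is geometric and independent of the block draws, with $\Pr(T=k)\le p\le1/(16m)$. Splitting at $T=9m$ gives

$$\mathbb E\frac{2m}{m+T}\le\frac18\sum_{1\le k\le9m}\frac1{m+k}+\frac15\le\frac{\ln10}8+\frac15<\frac12.\qquad\blacksquare$$

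### E. Proof of Theorem 1

Let $\widetilde x^s$, $W_s$, and $\nu_s=(3/4)^s\nu_0$ belong to reset $s=0,1,\dots$. Put $\Delta_s=P_{\nu_s}(\widetilde x^s)-P^*\ge0$ and $C=\mathcal C(\varepsilon/4)$. Let $S$ be the first index with $\Delta_s\le\varepsilon$. By (6), $\widetilde x^S$ has error at most $\varepsilon$.

Let $\mathbb E_s$ condition on the history up to reset $s$. Since $P_{\nu_{s+1}}\le P_{\nu_s}$, Lemmas 4 and 2(a) show that, on $\{S>s\}$,

$$\mathbb E_s\Delta_{s+1}\le\frac12\Delta_s+\frac12\Big(\frac\varepsilon4+\nu_sC\Big)\le\frac58\Delta_s+\frac12\nu_sC.$$

The numbers $Z_s=\mathbb E[\Delta_s\mathbf 1\{S>s\}]/\nu_s$ therefore satisfy

$$Z_{s+1}\le\frac56Z_s+\frac23C\Pr(S>s).\tag{14}$$

Lemma 2(c) gives $Z_0\le2$, so $Z_s\le2+4C$ by induction. Markov's inequality then gives

$$\Pr(S>s)\le(3/4)^s\,\nu_0(2+4C)/\varepsilon.$$

As $C\le\sqrt{2\nu_0/\varepsilon}$, we obtain $\mathbb ES=\mathcal O(\log(2+\nu_0/\varepsilon))$. In particular, $S$ is almost surely finite. Summing (14) gives $\sum_sZ_s\le12+4C\,\mathbb ES$.

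Reset $s$ and the iterations after it use $N+1+48W_s$ accesses in conditional expectation, and $W_s\le\Delta_s/\nu_s$ by (6). The expected work needed to produce $\widetilde x^S$ is thus at most

$$(N+1)\,\mathbb ES+48\sum_sZ_s\le(N+1+192C)\,\mathbb ES+576.$$

Finally, $C\le2\,\mathcal C(\varepsilon)$ by Lemma 2(b). ∎

### F. Proof of Theorem 2

By continuity, there is $\zeta>0$ such that the numbers $\sigma_j=\max\{\rho_j,(\zeta w_j)^{2/3}\}$ satisfy $\sum_j(\sigma_j-\rho_j)=9\varepsilon$. Put $n_j=w_j/\sqrt{\sigma_j}$ and $H=\sum_jn_j$.

We have $\sigma_j\ge\zeta n_j$, with equality whenever $\sigma_j>\rho_j$. Hence $9\varepsilon\le\zeta H$. The numbers $\rho_j+(\sigma_j-\rho_j)/9\ge\sigma_j/9$ are feasible in (8), so $\mathcal M(\varepsilon)\le3H$.

Let $T_j=\lfloor n_j/4\rfloor$. If $T_j=0$, take $K_j=0$ and the scalar $c_j=\sigma_j$. Otherwise, put $l=4T_j$, give block $j$ its own coordinates $\xi\in\mathbb R^{l-1}$ of $x$, and use Nesterov's chain [21]:

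$$K_jx=\frac{R_j}2(\xi_1,\ \xi_2-\xi_1,\ \dots,\ -\xi_{l-1}),\qquad c_j=(\sigma_j\sqrt l,0,\dots,0)\in\mathbb R^l.$$

Then $\|K_j\|\le R_j$, and the objective separates over the blocks. The entries of $K_jx-c_j$ always sum to $-\sigma_j\sqrt l$, so its norm is at least $\sigma_j\ge\rho_j$.

The point $\xi_i=(2\sigma_j\sqrt l/R_j)(1-i/l)$ has residual norm exactly $\sigma_j$. Since $l\le n_j$, it also satisfies

$$\frac\mu2\|\xi\|^2\le\frac{2\mu\sigma_j^2l^2}{3R_j^2}\le\frac23\sigma_j.$$

The optimal value of this block is therefore at most $5\sigma_j/3$.

By induction, after $t$ accesses to block $j$, only the first $t$ entries of $\xi$ can be nonzero. If $t<T_j$, the residual has at most $T_j$ nonzero entries, so its norm is at least $\sigma_j\sqrt{l/T_j}=2\sigma_j$. The block then contributes at least $\sigma_j/3\ge\zeta n_j/3$ to the error.

Let $U$ be the set of blocks accessed fewer than $T_j$ times. An error of at most $\varepsilon$ forces $\sum_{j\in U}n_j\le3\varepsilon/\zeta\le H/3$. The number of accesses is then at least

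$$\sum_{j\notin U}T_j\ge\frac H6-N\ge\frac{\mathcal M(\varepsilon)}{18}-N.$$

For the second claim, take $K_jx=R_jx_j$ and $c_j=\rho_j+R_j^2/\mu$. Then $x_j^*=R_j/\mu$ and the margin is $\rho_j$. Any block that is never accessed contributes $R_j^2/(2\mu)>\varepsilon$ to the error. ∎

### G. Proof of Theorem 3

We use (9) with the exact margins. For each row of $A$, take $\sigma_j=\rho_j+\varepsilon/(2\tau d_A)$. These rows use $\varepsilon/2$ of the budget in (8) and cost at most $2\tau d_A^{3/2}/\sqrt{\mu\varepsilon}$.

Let $F$ be a set of at most $\bar d$ samples that contains all those with zero margin. Take $\sigma_i=\rho_i+n\varepsilon/\bar d$ for $i\in F$, and $\sigma_i=\rho_i$ otherwise. The samples use at most $\varepsilon/2$ of the budget and cost at most

$$\frac{R\,\bar d^{3/2}}{n\sqrt{2\mu\varepsilon}}+\frac R{\sqrt{2n\mu}}\sum_{i\notin F}\rho_i^{-1/2}.$$

It remains to choose $F$ so that the last sum is at most $2n\sqrt{2\chi}$, in the appropriate sense.

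(a) Let $F$ be the set of samples with zero margin. Any $d+1$ rows are linearly dependent, and their offsets have a joint density. Hence $|F|\le d$ almost surely.

Fix $i$ and condition on all other offsets. Let $x^\pm$ minimize the objective in which $|K_ix-c_i|$ is replaced by $\pm(K_ix-c_i)$. These two points do not depend on $c_i$. If $\rho_i>0$, then $P$ agrees near $x^*$ with one of the two modified objectives, so $x^*$ equals the corresponding $x^\pm$.

Thus $0<\rho_i\le t$ forces $c_i$ into $[K_ix^+-t,K_ix^+]\cup[K_ix^-,K_ix^-+t]$, an event of probability at most $2\chi t$. It follows that

$$\mathbb E\big[\rho_i^{-1/2};\ \rho_i>0\big]\le\int_0^\infty\min\{1,2\chi/u^2\}\,du=2\sqrt{2\chi}.$$

(b) We use the relative Vapnik–Chervonenkis inequality [22, Th. 5.1]. Consider a class of sets whose shatter coefficient on $2n$ points is at most $\Pi$. With probability at least $1-\delta$, the empirical frequency $\widehat\pi$ and the probability $\pi$ of every set in the class satisfy

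$$\widehat\pi-\pi\le2\sqrt{\widehat\pi\ln(4\Pi/\delta)/n}.$$

This implies $n\widehat\pi\le2n\pi+4\ln(4\Pi/\delta)$.

Apply it to the points $b_ia_i$ and the slabs $\{a:|1-a^Tx|\le t\}$. A slab is an intersection of two halfspaces, so Sauer's lemma allows $\Pi=(2n+1)^{2(d+1)}$. The bound is uniform in $x$ and $t$, and therefore holds at $x^*$. The sorted margins consequently satisfy $i\le2n\chi\rho_{(i)}+\bar d$.

Let $F$ consist of the $\min\{\bar d,n\}$ samples with the smallest margins. Then

$$\sum_{i\notin F}\rho_i^{-1/2}\le\sqrt{2n\chi}\sum_{i=1}^ni^{-1/2}\le2n\sqrt{2\chi}.\qquad\blacksquare$$
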